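\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\def\vtheta{{\bm{\theta}}}
\def\vg{{\bm{g}}}
\def\vh{{\bm{h}}}
\def\vp{{\bm{p}}}
\def\vr{{\bm{r}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vz{{\bm{z}}}
\def\mA{{\bm{A}}}
\def\ty{\widetilde{\vy}}

\title{A Short Convergence Proof for\\ Semi-Supervised Learning with Meta-Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the convergence theorems for the semi-supervised meta-gradient algorithm of \citet{zhang2021}. They state that the labeled loss never increases and that its expected squared gradient norm falls below $\epsilon$ within $O(1/\epsilon^2)$ steps. The original argument uses a Lipschitz lemma derived from mixed second derivatives, two matrix inequalities, and a fourth-moment estimate. We need none of these. The squared gradient norm is an inner product in which one factor is bounded and the other is controlled by the decrease of the loss, so a single Cauchy--Schwarz inequality over the whole run gives the rate. The proof allows larger learning rates and gives a constant no larger than the original one. It also covers the Kullback--Leibler labeled loss, which the original proof of the rate does not treat.
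\end{abstract}

\section{Introduction}

Semi-supervised learning trains a model from a few labeled examples and many unlabeled ones. A common strategy is to give the unlabeled examples pseudo labels, and the question is then how to choose them. \citet{zhang2021} choose them by looking one step ahead. They differentiate the labeled loss through a step of stochastic gradient descent (SGD) on the unlabeled data and move the pseudo labels against the resulting \emph{meta-gradient}. Their Theorem~1 shows that the labeled loss is monotone, and their Theorem~2 gives the rate $O(1/\epsilon^2)$.

The obstacle in such an analysis is that the decrease of the loss controls the gradient with respect to the \emph{pseudo labels}, whereas the rate concerns the gradient with respect to the \emph{parameters}. The original proof passes from one to the other at a selected step. It writes the squared norm of the meta-gradient as a quadratic form, bounds the expected matrix of this form from below in the semidefinite order, and converts the resulting fourth moment into a second moment.

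We start instead from the quantity to be bounded. By the chain rule, the squared norm of the parameter gradient is an average, over the labeled examples, of inner products
\[
\big\langle\, \text{gradient of the loss in the prediction},\ \text{rescaled meta-gradient of the example} \,\big\rangle .
\]
The first factors are bounded. The second factors are square-summable over the entire run, because the loss can only decrease by a finite amount. The sum over $T$ steps is therefore $O(\sqrt{T})$, which is the theorem. The decrease itself follows from the usual quadratic upper bound, since the SGD step is affine in the pseudo labels.

\section{Related Work}

\paragraph{Learning Pseudo Labels.}
The algorithm and both convergence results are due to \citet{zhang2021}, and we know of no other proof of them. The formula \eqref{eqn:meta} for the meta-gradient also appears in their appendix, where it is computed from mixed second derivatives. We rederive it and use none of their results. The affine dependence of the parameter gradient on the label was pointed out by \citet{jackson2019}, who use it to study the fixed points of label gradient alignment. \citet{li2019} also learn pseudo labels by bilevel optimization, while \citet{wang2020} learn weights for pseudo-labeled examples.

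\paragraph{Convergence of Meta-Learning.}
The closest analysis of another algorithm is that of \citet{ren2018}, who prove monotonicity and the same rate when one scalar weight is learned per example. Applying the quadratic upper bound directly in parameter space comes from their work, as does expanding the squared validation gradient over validation examples that also belong to the training set. \citet{zhou2022} argue similarly for a bootstrapping loss. The quadratic bound and the telescoping of the loss are classical \citep{nesterov2004,ghadimi2013}. Our contribution is to write the expansion in the space of predictions, where it involves the meta-gradient of the pseudo labels, and to estimate it once over all steps, examples, and batches.

\section{Proposed Analysis}

Let $\mathcal{D}^l=\{(\vx_k^l,\vy_k):k=1,\cdots,N\}$ be the labeled data and $\mathcal{D}^u$ the unlabeled data. The classifier $f(\vx;\vtheta)$ is differentiable in $\vtheta$. Its predictions and the labels $\vy_k$ are probability vectors in $\mathbb{R}^K$. For a discrepancy $\Phi\ge 0$, the labeled loss is
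\[
G(\vtheta)=\frac1N\sum_{k=1}^{N}\Phi\big(f(\vx_k^l;\vtheta),\vy_k\big).
\]
Vectors carry the Euclidean norm and matrices the operator norm. The notation is collected in Appendix~\ref{app:notation}.

\subsection{The Meta-Gradient Update}

Fix an initial point $\vtheta_1$ and learning rates $\alpha_t,\beta_t>0$. At step $t$, a batch $\vx_1,\cdots,\vx_B$ is drawn from $\mathcal{D}^u$. One SGD step on the squared error with targets $\vz=(\vz_1,\cdots,\vz_B)$ leads to
\begin{equation}\label{eqn:sgd}
\Theta_t(\vz)=\vtheta_t-\frac{\alpha_t}{B}\sum_{i=1}^{B}
\nabla_{\vtheta}\|f(\vx_i;\vtheta)-\vz_i\|^2\Big|_{\vtheta=\vtheta_t}.
\end{equation}
The initial pseudo labels, their meta-gradient, and the next iterate are
\begin{equation}\label{eqn:alg}
\ty_t=\big(f(\vx_i;\vtheta_t)\big)_{i=1}^{B},\qquad
\nabla\ty_t=\nabla_{\vz}\,G(\Theta_t(\vz))\Big|_{\vz=\ty_t},\qquad
\vtheta_{t+1}=\Theta_t(\ty_t-\beta_t\nabla\ty_t).
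\end{equation}
This is Algorithm~1 of \citet{zhang2021} in the setting of their analysis: the full labeled set at each step, the squared error on unlabeled data, and plain SGD as the optimizer.

\subsection{Convergence Analysis}

We now state the two theorems. Their complete proofs are in Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:descent}
Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\nabla G$ is $L_0$-Lipschitz; and
\item $\|J_{\vtheta}f(\vx;\vtheta)\|\le M$ for all $\vx\in\mathcal{D}^u$ and all $\vtheta$.
\end{enumerate}
Put $\delta_t=\beta_t-2\alpha_t^2\beta_t^2M^2L_0/B$. Then, for every step and every batch,
\begin{equation}\label{eqn:descent}
G(\vtheta_{t+1})\le G(\vtheta_t)-\delta_t\|\nabla\ty_t\|^2 .
\end{equation}
In particular, if $\alpha_t^2\beta_t<B/(2M^2L_0)$, then $G(\vtheta_{t+1})\le G(\vtheta_t)$, with equality exactly when $\nabla\ty_t=\bm 0$.
\end{thm}

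\begin{thm}\label{thm:rate}
In addition to (i) and (ii), suppose that $\delta_t\ge D_1>0$ and $\alpha_t\ge D_2>0$ for all $t$, and that
\begin{enumerate}[label=(\roman*),start=3]
\item $\mathcal{D}^l\subseteq\mathcal{D}^u$, and given the earlier batches, each labeled example belongs to the current batch with probability at least $q>0$;\footnote{Datasets are indexed lists, so each labeled example has its own entry in $\mathcal{D}^u$.} and
\item whenever $G(\vtheta)\le G(\vtheta_1)$, each $\Phi(\cdot,\vy_k)$ is differentiable at $f(\vx_k^l;\vtheta)$, with gradient of norm at most $\rho$.
\end{enumerate}
Then, for every $T\ge1$,
\[
\min_{1\le t\le T}\E\big[\|\nabla G(\vtheta_t)\|^2\big]
\le\frac1T\sum_{t=1}^{T}\E\big[\|\nabla G(\vtheta_t)\|^2\big]
\le\frac{C}{\sqrt T},
\qquad
C=\frac{B\rho}{2D_2}\sqrt{\frac{G(\vtheta_1)}{qND_1}} .
\]
Thus the minimum is at most $\epsilon$ once $T\ge C^2/\epsilon^2$.
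\end{thm}

\paragraph{Remarks.}
These statements contain the two theorems of \citet{zhang2021}, as the following comparison of hypotheses shows.

(a) They require $\alpha_t^2\beta_t<(4M^2L_0)^{-1}$, a threshold smaller than ours by a factor of $2B$. Their $D_1=\inf_t(\beta_t-4\alpha_t^2\beta_t^2M^2L_0)$ is a lower bound for every $\delta_t$.

(b) Condition (iii) spells out the sampling assumption made inside their proof. There, each labeled example lies in a designated batch that is drawn with probability at least $p>0$, so $q=p$ is admissible. If the batches are independent uniform $B$-subsets of $\mathcal{D}^u$, one can take $q=B/|\mathcal{D}^u|$.

(c) Condition (iv) is automatic for both losses in their paper. Their proof of the rate takes $\Phi(\vp,\vy)=\|\vp-\vy\|^2$ and a bound $\|f(\vx_k^l;\vtheta)-\vy_k\|\le R$, which holds with $R=\sqrt2$. Then $\rho=2R$, and with $q=p$ our $C$ is exactly their constant. Their implementation takes $\Phi(\vp,\vy)=\sum_{n:y_n>0}y_n\log(y_n/p_n)$. In this case, $G(\vtheta)\le G(\vtheta_1)$ implies that the prediction $\vp$ for each labeled example satisfies
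\[
\sum_{n:y_n>0}y_n\log(1/p_n)\le S:=NG(\vtheta_1)+\log K,
\]
since the entropy of its label $\vy$ is at most $\log K$. The summands are non-negative, so each nonzero partial derivative $-y_n/p_n$ has absolute value at most $e^{S/y_n}$. There are finitely many labels, and (iv) follows. For a completely arbitrary $\Phi$ the rate is false (Appendix~\ref{app:example}), so some such condition is needed.

\section{Comparison of the Proofs}

Table~\ref{tab:compare} lists the steps of the original argument and what replaces them. Both proofs telescope the decrease of the loss. The savings lie in how that decrease is obtained and in how it is turned into a bound on $\nabla G$.

\begin{table}[ht]
\centering
\caption{Steps of the two proofs.}
\label{tab:compare}
\vspace{3pt}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
Task & \citet{zhang2021} & This work\\
\midrule
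Meta-gradient & Entrywise mixed second derivatives & Read off from an affine map\\[3pt]
Decrease of the loss & A Lipschitz lemma in the pseudo labels, then the mean value theorem & Quadratic upper bound for $G$\\[3pt]
Bound on $\nabla G$ & Selection of a step, a sum of Gram matrices, the chain rule, two semidefinite inequalities, and passage from a fourth to a second moment & The chain rule and one Cauchy--Schwarz inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have reproved the convergence theorems for semi-supervised learning with meta-gradient from two identities. The SGD step is affine in the pseudo labels, which gives monotonicity. The squared gradient norm is an inner product with rescaled meta-gradients, which gives the rate. As in the original analysis, the results concern the exact update \eqref{eqn:alg} and do not address its finite-difference or mixup variants.

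\clearpage
\appendix

\section{Table of Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$N$, $B$ & Number of labeled examples, size of the unlabeled batch\\
$\Theta_t(\vz)$ & Parameters after one SGD step with targets $\vz$\\
$\ty_t$, $\nabla\ty_t$ & Initial pseudo labels of the batch and their meta-gradient\\
$\vg_t=\nabla G(\vtheta_t)$ & Gradient of the labeled loss in the parameters\\
$J_t(\vx)=J_{\vtheta}f(\vx;\vtheta_t)$ & Jacobian of the prediction at the input $\vx$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Convergence Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:descent}}

\begin{proof}
Let $\mA$ be $2\alpha_t/B$ times the matrix obtained by stacking $J_t(\vx_1),\cdots,J_t(\vx_B)$ vertically. By (ii), $\|\mA\|^2\le4\alpha_t^2M^2/B$. Differentiating the squares in \eqref{eqn:sgd} gives $\Theta_t(\ty_t+\vv)=\vtheta_t+\mA^{\top}\vv$ for every $\vv$. Hence \eqref{eqn:alg} reads
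\begin{equation}\label{eqn:meta}
\nabla\ty_t=\mA\vg_t=\frac{2\alpha_t}{B}\big(J_t(\vx_i)\,\vg_t\big)_{i=1}^{B},
\qquad
\vtheta_{t+1}=\vtheta_t-\beta_t\mA^{\top}\nabla\ty_t .
\end{equation}
With $\vh=-\beta_t\mA^{\top}\nabla\ty_t$, assumption (i) yields
\begin{align*}
G(\vtheta_{t+1})-G(\vtheta_t)
=\int_0^1\langle\nabla G(\vtheta_t+s\vh),\vh\rangle\,ds
&\le\langle\vg_t,\vh\rangle+\frac{L_0}{2}\|\vh\|^2\\
&\le-\Big(\beta_t-\frac{L_0}{2}\beta_t^2\|\mA\|^2\Big)\|\nabla\ty_t\|^2
\le-\delta_t\|\nabla\ty_t\|^2 .
\end{align*}
The condition on the learning rates means that $\delta_t>0$, so the decrease is strict when $\nabla\ty_t\ne\bm0$. When $\nabla\ty_t=\bm0$, we have $\vtheta_{t+1}=\vtheta_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
For $1\le t\le T$ and $1\le k\le N$, put
\[
\vr_{t,k}=\nabla_{\vp}\Phi\big(f(\vx_k^l;\vtheta_t),\vy_k\big),
\qquad
\vu_{t,k}=J_t(\vx_k^l)\,\vg_t .
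\]
Since $G(\vtheta_t)\le G(\vtheta_1)$ by \eqref{eqn:descent}, assumption (iv) gives $\|\vr_{t,k}\|\le\rho$. By the chain rule, $\vg_t=\frac1N\sum_kJ_t(\vx_k^l)^{\top}\vr_{t,k}$. Taking the inner product with $\vg_t$ gives
\begin{equation}\label{eqn:pairing}
\|\vg_t\|^2=\frac1N\sum_{k}\langle\vr_{t,k},\vu_{t,k}\rangle .
\end{equation}
The vector $\vu_{t,k}$ is determined before the batch of step $t$ is drawn. By (iii) and \eqref{eqn:meta}, $(2\alpha_t/B)\vu_{t,k}$ then appears as a block of $\nabla\ty_t$ with conditional probability at least $q$. Summing \eqref{eqn:descent} over $t$ and using $G\ge0$, we obtain
\begin{equation}\label{eqn:budget}
G(\vtheta_1)\ \ge\ D_1\,\E\sum_{t}\|\nabla\ty_t\|^2\ \ge\ \frac{4qD_1D_2^2}{B^2}\,\E\sum_{t,k}\|\vu_{t,k}\|^2 .
\end{equation}
Now sum \eqref{eqn:pairing} over $t$, apply the Cauchy--Schwarz inequality to $\E\sum_{t,k}\langle\cdot,\cdot\rangle$, and insert \eqref{eqn:budget}:
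\[
\E\sum_{t}\|\vg_t\|^2
\le\frac1N\big(NT\rho^2\big)^{1/2}\bigg(\frac{B^2G(\vtheta_1)}{4qD_1D_2^2}\bigg)^{1/2}
=C\sqrt T .
\]
Dividing by $T$ finishes the proof.
\end{proof}

\section{A Condition on the Labeled Loss Is Needed}\label{app:example}

This example is not used in the proofs. It shows that the rate fails if $\Phi$ is only required to be non-negative and to vanish exactly when its arguments agree. Take a single example, which also forms every batch, and let
\[
\vy=(1,0),\qquad
f(\theta)=(1-\sin^4\theta,\ \sin^4\theta),\qquad
\Phi(\vp,\vy)=\big(\tfrac12\|\vp-\vy\|_1\big)^{1/2}.
\]
Then $G(\theta)=\sin^2\theta$, and (i)--(iii) hold with $L_0=2$, $M^2=32$, and $q=1$. The rates $\alpha_t=1$ and $\beta_t=1/512$ satisfy the original conditions in Remark~(a), and \eqref{eqn:meta} becomes
\[
\theta_{t+1}=\theta_t-\tfrac12\sin^7\theta_t\cos^3\theta_t .
\]
Start at $\theta_1=1/2$. By induction, $0<\theta_t(1-\theta_t^6/2)\le\theta_{t+1}\le\theta_t\le1/2$. Bernoulli's inequality then gives
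\[
\theta_{t+1}^{-6}\le\frac{\theta_t^{-6}}{1-3\theta_t^6}
=\theta_t^{-6}+\frac{3}{1-3\theta_t^6}\le\theta_t^{-6}+4,
\]
so $\theta_t^{-6}\le64t$. Since $G'(\theta_t)=\sin2\theta_t\ge\theta_t$, we get $\min_{t\le T}G'(\theta_t)^2\ge T^{-1/3}/4$, which is not $O(T^{-1/2})$.

\end{document}
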